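# A Short Proof That Ontologies Enable Learning from Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Balcan, Blum and Mansour (2013) that an ontology of NAND and subset relations suffices, under weak dependence, for learning without labels. The proof uses one application of the chain rule and one counting identity, and it keeps the original hypotheses and constants.

We also give short proofs of their two companion theorems on mutually exclusive categories, and improve one of them from a quadratic to a linear bound.

## 1. Introduction

**Overview** Suppose that $L$ classifiers each see a different view of an example, and that an ontology rules out some combinations of their answers. A forbidden combination exposes a mistake without any label being revealed. Balcan, Blum and Mansour (2013), henceforth BBM, proved a converse: under suitable conditions, an inaccurate hypothesis either violates the ontology noticeably often or is noticeably more cautious than the target. The purpose of this note is to prove this more simply.

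**Motivation** Systems such as NELL (Carlson et al., 2010) enlarge many categories at once and rely on an ontology to stop them from growing too far. The theorem of BBM explains why this can work. Their proof treats separately each position a category can occupy in a relation, and then each kind of mistake. Neither separation turns out to be needed.

**Our Results** Our main result (Theorem 3) is a proof of BBM's theorem on general graph-based ontologies, their Theorem 7. We obtain it from the single inequality

$$\mathrm{err}(h)\le \mathit{tightness}(c)-\mathit{tightness}(h)+\frac{2L}{\alpha\alpha_2\lambda^2}\,\mathrm{err}_{unl}(h),$$

where $c$ is the target. The original argument proves three edge estimates, each by expanding over two true labelings, and combines them in a three-case analysis. Here an averaging step selects one labeling, one estimate serves every kind of edge, and an identity replaces the cases. The proof is in Section 3.3 and depends only on definitions.

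We also reprove the two other error bounds that BBM highlight. When each example has exactly one positive category (their Theorem 2), a parity argument replaces an optimization over $2L$ variables. When each example has at most one (their Theorem 4), a second moment bound replaces a partition argument and its case analysis, and improves $\Omega(\epsilon^2)$ to $\epsilon/35$. We do not revisit their VC bounds or their algorithm for discrete domains.

**Related Work** The closest work is BBM, which contains the only earlier proofs of these theorems that we know. The model is theirs. So are two ideas that we retain: bounding violations from below through weak dependence, and using tightness to control the mistakes that an ontology cannot detect.

Our other tools are standard. The counting identity appears in learning from positive and unlabeled examples (Liu et al., 2002), the parity formula in coding theory (Gallager, 1962), and the second moment bound in (Chung & Erdős, 1952).

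The link between consistency and accuracy goes back to co-training (Blum & Mitchell, 1998; Dasgupta et al., 2001; Abney, 2002). Constraints across tasks are also used by Daumé III (2008) for self-training from a weak predictor, and by Platanios et al. (2017) for estimating accuracy.

## 2. The model

**Learning model:** An example $x=(x_1,\dots,x_L)$ is drawn from a distribution $D$. Let $C$ be a class of Boolean functions. The target $c$ and each hypothesis $h$ belong to $C^L$, and their $i$th components read only $x_i$. Inside probabilities we write $c_i,h_i$ for the random bits $c_i(x_i),h_i(x_i)$, and $c,h$ for the vectors of these bits. Let

$$p_i=\Pr[c_i=1],\qquad y_i=\Pr[h_i=1\mid c_i=0].$$

We say that $D$ satisfies *independence given the labeling* (IGL) if, conditioned on the true label vector, the views are independent and the law of $x_i$ depends only on $c_i$.

**Ontology:** An ontology is a set $R\subseteq\{0,1\}^L$ that contains the true label vector with probability one. The labeled and unlabeled error rates are

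$$\mathrm{err}(h)=\Pr[h\ne c],\qquad \mathrm{err}_{unl}(h)=\Pr[h\notin R].$$

The ontology $R_1$ consists of the vectors with exactly one 1, and $R_{01}=R_1\cup\{\mathbf 0\}$. A *graph-based* ontology is specified by edges between categories, each forbidding one pair of values. A NAND edge $(i,j)$ forbids $(z_i,z_j)=(1,1)$, and an edge $i\subseteq j$ forbids $(z_i,z_j)=(1,0)$.

### 2.1. Intuition

Think of $h_i$ as taking a risk whenever it outputs its half of a forbidden pair. If it does so wrongly, then the true label of $i$ already satisfies the edge. Both true labels of the neighbor are therefore allowed, and we may focus on whichever one makes the neighbor more likely to complete the forbidden pair. This is why wrongly taken risks show up as violations. A hypothesis that takes about as many risks as the target, few of them wrongly, must take nearly the same risks as the target.

## 3. Bounding labeled error by unlabeled error

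We start with two special ontologies under IGL, and then turn to the main theorem. The three proofs are independent of one another.

### 3.1. Exactly one positive category

**Theorem 1** *Consider $R_1$ under IGL. If $p_i\le 1/3$ and $\Pr[h_i=1]\le1/3$ for every $i$, then $\mathrm{err}_{unl}(h)\ge\mathrm{err}(h)/2$.*

**Proof:** For every $j$ we have $y_j\le \Pr[h_j=1]/(1-p_j)\le1/2$. Condition on the true category being $i$, and let $Z=\sum_{j\ne i}h_j$. By independence,

$$\mathbf E\big[(-1)^Z\big]=\prod_{j\ne i}(1-2y_j)\ge0,$$

so $Z$ is odd with probability at most $1/2$. An output that is wrong but legal has $h_i=0$ and $Z=1$. These events are independent, so such an output has conditional probability at most $\frac12\Pr[h_i=0]\le\frac12\Pr[h\ne c]$. Averaging over $i$ gives $\mathrm{err}(h)-\mathrm{err}_{unl}(h)\le\mathrm{err}(h)/2$. ■

### 3.2. At most one positive category

The all-negative output is now legal, so we must limit how often a hypothesis uses it.

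**Theorem 2** *Consider $R_{01}$ under IGL, with $\sum_i p_i=1-\beta\ge4/5$ and $p_i\le1/5$ for every $i$. Let $0<\epsilon\le1$, and suppose that*

$$\Pr[h=\mathbf 0]\le\beta+\epsilon/20,\qquad \Pr[h_i=1]\le1/5+\epsilon/20\quad\text{for every }i.$$

*(The target itself meets these requirements.) If $\mathrm{err}(h)\ge\epsilon$, then $\mathrm{err}_{unl}(h)\ge\epsilon/35$.*

**Proof:** Let $\gamma=\sum_j y_j$, which bounds the probability of a false positive. An error with no false positive has $h=\mathbf 0$ and $c\ne\mathbf 0$, and

$$\Pr[h=\mathbf 0,\,c\ne\mathbf 0]=\Pr[h=\mathbf 0]-\beta+\Pr[h\ne\mathbf 0,\,c=\mathbf 0]\le\epsilon/20+\gamma.$$

Thus $\epsilon\le2\gamma+\epsilon/20$, that is, $\gamma\ge19\epsilon/40$.

Let $B_j$ be the event that $c_j=0$ and $h_k=1$ for some $k\ne j$. Then

$$\Pr[B_j]\ge\Pr[h\ne\mathbf 0]-\Pr[h_j=1]-p_j\ge\tfrac34-\tfrac14-\tfrac15=\tfrac3{10}.$$

Let $A_j=B_j\cap\{h_j=1\}$, and let $N$ count the events $A_j$ that occur. By IGL, $\Pr[A_j]=y_j\Pr[B_j]$, and $\Pr[A_j\cap A_k]\le y_jy_k$ for $j\ne k$. Hence $\mathbf E[N]\ge3\gamma/10$ and $\mathbf E[N^2]\le\gamma+\gamma^2$. Each $A_j$ forces two positive predictions, so by Cauchy–Schwarz,

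$$\mathrm{err}_{unl}(h)\ge\Pr[N>0]\ge\frac{\mathbf E[N]^2}{\mathbf E[N^2]}\ge\frac9{100}\cdot\frac{\gamma}{1+\gamma}\ge\frac9{100}\cdot\frac{19\epsilon}{59}\ge\frac{\epsilon}{35}.\qquad■$$

The linear order is the best possible, since $\mathrm{err}_{unl}(h)\le\mathrm{err}(h)$.

### 3.3. General graph-based ontologies

We now drop IGL and adopt BBM's four conditions, with parameters $\alpha,\alpha_2,\lambda>0$.

(1) Every category satisfies $\alpha\le p_i\le1-\alpha$.

(2) Every category lies on some edge.

(3) On each edge, each of the three allowed pairs of true labels has probability at least $\alpha_2$.

(4) If $i,j$ are the endpoints of an edge, in either order, then for all $h_i,h_j\in C$ and all bits $u,v,a,b$,

$$\Pr[h_i=u\mid c_i=a,\ c_j=b,\ h_j=v]\ge\lambda\Pr[h_i=u\mid c_i=a]$$

whenever the left side is defined.

BBM likewise use (4) in both orders, in their Lemmas 5 and 6. Averaging over $v$ shows that (4) also holds with the condition $h_j=v$ omitted.

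Set $s_i=1$ if $i$ lies on a NAND edge or on the subset side of a subset edge, and $s_i=0$ otherwise. These are BBM's positive-constrained and negative-constrained categories, respectively. By (2), every $i$ has an edge whose forbidden pair includes $z_i=s_i$. In this notation their measure of tightness is

$$\mathit{tightness}(h)=\sum_i\Pr[h_i=s_i].$$

**Theorem 3 (Main theorem)** *Assume (1)–(4), and let $\alpha\le\Pr[h_i=1]\le1-\alpha$ for every $i$. Then*

$$\mathrm{err}(h)\le\sum_i\Pr[h_i\ne c_i]\le\mathit{tightness}(c)-\mathit{tightness}(h)+\frac{2L}{\alpha\alpha_2\lambda^2}\,\mathrm{err}_{unl}(h).\tag{$*$}$$

*In particular, if $\mathrm{err}(h)\ge\epsilon$, then $\mathrm{err}_{unl}(h)\ge\alpha\alpha_2\lambda^2\epsilon/(4L)$ or $\mathit{tightness}(h)\le\mathit{tightness}(c)-\epsilon/2$.*

**Proof:** Fix $i$, and take an edge forbidding $(z_i,z_j)=(s_i,t)$. By averaging, some label $b$ satisfies

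$$\Pr[h_j=t\mid c_j=b]\ge\Pr[h_j=t]\ge\alpha.$$

The labeling $E=\{c_i\ne s_i,\ c_j=b\}$ is allowed by this edge, whatever $b$ is. So the chain rule, (3) and (4) give

$$\begin{aligned}
\mathrm{err}_{unl}(h)&\ge\Pr[E]\cdot\Pr[h_j=t\mid E]\cdot\Pr[h_i=s_i\mid E,\ h_j=t]\\
&\ge\alpha_2\cdot\lambda\alpha\cdot\lambda\Pr[h_i=s_i\mid c_i\ne s_i]\\
&\ge\alpha\alpha_2\lambda^2\,\Pr[h_i=s_i,\ c_i\ne s_i].
\end{aligned}$$

The bounds on the first two factors also show that each conditioning event has positive probability.

Any two events satisfy $\Pr[A\triangle B]=\Pr[B]-\Pr[A]+2\Pr[A\setminus B]$. With $A=\{h_i=s_i\}$ and $B=\{c_i=s_i\}$, we get

$$\Pr[h_i\ne c_i]\le\Pr[c_i=s_i]-\Pr[h_i=s_i]+\frac{2\,\mathrm{err}_{unl}(h)}{\alpha\alpha_2\lambda^2}.$$

Summing over $i$ and using the union bound proves $(*)$. If $\mathrm{err}(h)\ge\epsilon$, then the tightness difference or the last term of $(*)$ is at least $\epsilon/2$. ■

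### 3.4. Implications

By (1), the target obeys the constraints on prediction rates in Theorem 3, and its unlabeled error is zero. Suppose we maximize tightness subject to those constraints and to $\mathrm{err}_{unl}(h)\le\alpha\alpha_2\lambda^2\epsilon/(4L)$. By $(*)$, any solution within $\epsilon/2$ of the optimum has error at most $\epsilon$. Neither the objective nor the constraints involve labels.

One might suspect that keeping only one labeling $E$ is wasteful. The next example shows that the factor $\alpha\alpha_2\lambda^2$ in Theorem 3 cannot in general be improved by more than an absolute constant.

**Claim 1** *Let $\alpha,\alpha_2,\lambda\in(0,1/10]$ and $\epsilon=9/10$. There is an instance with $L=2$, meeting the hypotheses of Theorem 3, in which $\mathrm{err}(h)\ge\epsilon$, $\mathit{tightness}(h)>\mathit{tightness}(c)-\epsilon/2$, and $\mathrm{err}_{unl}(h)=4\alpha\alpha_2\lambda^2$.*

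**Proof:** Take a single NAND edge. Let view $i$ be the pair of bits $(c_i,h_i)$, and let $C$ consist of the two coordinate functions. Draw the labels, and then draw $h_1,h_2$ independently, as follows.

| $(c_1,c_2)$ | probability | chance that $h_1=1$ | chance that $h_2=1$ |
|---|---|---|---|
| $(1,0)$ | $1/4$ | $0$ | $4\alpha$ |
| $(0,1)$ | $3/4-\alpha_2$ | $9/10$ | $0$ |
| $(0,0)$ | $\alpha_2$ | $\lambda$ | $4\alpha\lambda$ |

Conditions (1)–(3) are immediate. Across the two rows with $c_i=0$, the probability of each value of $h_i$ varies by a factor of at most $1/\lambda$. Together with independence within rows, this gives (4). The prediction rates satisfy $\Pr[h_1=1]\in[0.585,0.675]$ and $\Pr[h_2=1]\in[\alpha,2\alpha]$.

The hypothesis is always wrong in the first two rows, so $\mathrm{err}(h)\ge1-\alpha_2\ge\epsilon$. The tightness difference is at most $1-0.585<\epsilon/2$. Violations occur only in the last row, with total probability $4\alpha\alpha_2\lambda^2$. ■

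## 4. Open Problems

The bounds in Theorems 1 and 2 do not depend on $L$, while Theorem 3 loses a factor of $L$ by charging each category to the whole unlabeled error. Claim 1 does not address this factor. For which graphs does IGL allow it to be removed, perhaps through a second moment argument like that of Section 3.2?
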